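# The Restricted Isometry Threshold for Sparse Covariance Sensing From Quadratic Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Least-squares methods for estimating a sparse covariance matrix from quadratic measurements are analyzed through two-sided bounds on the curvature of the loss in sparse directions. We determine, up to constant factors, how many measurements bring this curvature within 50% of its mean when the sensing vectors have i.i.d. bounded or generalized Gaussian entries (shape $\alpha\ge2$). Let the matrices be $d\times d$ with $s$ nonzero entries, and put $L=\log(ed^2/s)$. For Gaussian entries the answer is $sL^2$. For bounded entries it is $sL$, which no linear measurement scheme can improve. For generalized Gaussian entries we obtain a two-term formula in which every power of $L$ between one and two occurs. Among i.i.d. designs with a finite fourth moment, only the bounded ones attain $sL$ at all sparsity levels. The Gaussian and bounded results extend to multilinear measurements of any fixed order.**

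## I. Introduction

The restricted isometry property (RIP) is a basic tool of compressed sensing. It makes a least-squares loss well conditioned on sparse vectors, and it underlies the standard guarantees for thresholding and greedy algorithms. For $s$-sparse vectors in $\mathbb R^N$, it requires order $s\log(eN/s)$ measurements. Matrices with independent sub-Gaussian entries meet this bound, while the known bounds for structured matrices usually carry extra logarithms [1].

Covariance sensing leads to one such structured matrix. The device records the energy of a signal along sensing vectors $a_1,\dots,a_m\in\mathbb R^d$, so the rows of the measurement matrix are $a_i\otimes a_i$. Wang and Zhao [2] study a nonconvex least-squares estimator in this model. Their analysis assumes restricted strong convexity (RSC) and restricted strong smoothness (RSS). They state that both hold for isotropic sub-Gaussian sensing vectors with $O(s\log^2(d/s))$ measurements. Since the ambient dimension is $d^2$, we read this count as $sL^2$, where
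$$L=\log(ed^2/s).$$
Their published sketch treats the entries of each row as independent and cites [3], which concerns independent columns. Neither kind of independence holds here. It is therefore natural to ask whether $sL^2$ measurements suffice, and whether the square can be removed.

Earlier work does not settle either question. Chen, Chi and Goldsmith [4] prove a mixed $\ell_2/\ell_1$ isometry with $O(sL)$ measurements, which bounds the least-squares curvature only from below. For bounded entries, the best general two-sided bound we know is $O(s\log^2s\,\log d)$, from the theory of bounded orthonormal systems [5], [6]. That theory cannot yield $sL$, because some systems need an extra logarithm [7]. Truncating Gaussian entries costs further logarithms. Embedding bounds for a fixed tensor are studied in [8], [9], but a union bound based on [8] gives order $(sL)^2$. The submatrix estimates of [10] require log-concave rows. The Khatri–Rao products in [11] have independent columns, and [12] treats row products without sparsity.

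In this paper, we find the threshold at every sparsity level for bounded and generalized Gaussian entries. The count $sL^2$ is correct and cannot be improved for Gaussian entries. For bounded entries it improves to the optimal $sL$. We also show that both boundedness and independence matter for this improvement.

The main step is a bound on all submatrices of a matrix with tensor-product rows. Its proof separates the crowded slices of a sparse tensor at a threshold that varies with the number of rows involved. It then reveals rows in blocks of increasing size, so that each martingale increment needs a union bound only over the blocks seen so far. The reduction to submatrix norms and the use of dyadic blocks follow [13], [14]. Conditioning on one tensor factor at a time is as in [15]. Proofs are given in the appendices.

## II. Quadratic Model and Isometry Constants

### A. The Measurement Operator

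Let $a_1,\dots,a_m$ be independent copies of $a\in\mathbb R^d$. For symmetric $\Delta$, put $\mathcal A(\Delta)=(a_i^\top\Delta a_i)_{i\le m}$. The data-fitting term in [2] is $\frac1{2m}\|y-\mathcal A(\Sigma)\|_2^2$. Its curvature in direction $\Delta$ is $\frac1m\|\mathcal A(\Delta)\|_2^2$, whatever the samples and the noise.

If the entries of $a$ are i.i.d. with mean zero, variance one and fourth moment $\kappa$, the mean curvature is
$$Q(\Delta)=2\sum_{j\ne k}\Delta_{jk}^2+(\kappa-1)\sum_j\Delta_{jj}^2+(\operatorname{tr}\Delta)^2 .$$

**Definition 1.** The isometry constant $\delta_s$ is the least $\delta\ge0$ such that
$$(1-\delta)Q(\Delta)\le \tfrac1m\|\mathcal A(\Delta)\|_2^2\le(1+\delta)Q(\Delta)$$
for all symmetric $\Delta$ with at most $s$ nonzero entries.

We compare with $Q$ because $Q(I)\ge d\|I\|_F^2$, an imbalance that more measurements do not remove. Corollary 5 removes it by fitting an intercept.

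### B. Measurements of Higher Order

For $q\ge2$, let $\Phi^{(q)}$ be the $m\times\binom dq$ matrix with entries $\prod_{j\in J}a_{ij}$, where $|J|=q$. Define
$$\delta_s^{(q)}=\sup_{\|x\|_0\le s,\ \|x\|_2=1}\Big|\tfrac1m\|\Phi^{(q)}x\|_2^2-1\Big|,\qquad L_q=\log(ed^q/s).$$
For random signs, the columns of $\Phi^{(q)}$ are the Walsh characters of degree $q$, sampled at $m$ uniform points.

## III. Isometry Analysis

### A. Assumptions

**Assumption 2.** *The entries $a_{ij}$ are i.i.d. with mean zero and variance one. Either they have density proportional to $\exp(-c_\alpha|x|^\alpha)$ for some $\alpha\in[2,\infty)$, or they are bounded, in which case we write $\alpha=\infty$.*

The Gaussian law is $\alpha=2$. The constants $c,C,d_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the entry law and on $q$. With $\log_+x=\max\{\log x,0\}$, set
$$m_\alpha=sL^{\max\{1,\,4/\alpha\}}+s\log_+(d/s)\,(\log s)^{2/\alpha}.\tag{1}$$

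### B. Guarantees and Consequences

**Theorem 3 (Isometry Threshold).** *Suppose Assumption 2 holds, $d\ge d_0$ and $4\le s\le d^2$.*

*(i) If $m\ge sL$, then*
$$\mathbb E\,\delta_s\le C\Big(\sqrt{\frac{sL}{m}}+\frac{m_\alpha}{m}\Big).$$
*For bounded entries, moreover, $\delta_s\le C\sqrt{sL/m}$ with probability at least $1-e^{-\sqrt{sL}}$.*

*(ii) If $m\le c\,m_\alpha$, then $\delta_s>1/2$ with probability at least $0.9$.*

*Remark 4.* For fixed $\epsilon>0$, the threshold (1) has the following orders.

| Entries | $d^\epsilon\le s\le d^{1-\epsilon}$ | $s\ge d$ |
|---|---|---|
| Gaussian | $sL^2$ | $sL^2$ |
| $2<\alpha<4$ | $sL^{1+2/\alpha}$ | $sL^{4/\alpha}$ |
| $4\le\alpha<\infty$ | $sL^{1+2/\alpha}$ | $sL$ |
| Bounded | $sL$ | $sL$ |

The last column applies to positive definite matrices with an unknown diagonal. The middle column arises when the variances are known and few correlations are present.

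Every excess over $sL$ comes from a failure of the upper, or smoothness, inequality on a matrix with zero diagonal. It does not preclude recovery by other means, such as those of [4]. The term $sL^{4/\alpha}$ is caused by one measurement. The second term of (1) is caused by about $\log(d/s)$ measurements acting together.

**Corollary 5 (RSC and RSS).** *Let the entries be i.i.d., equal to $\pm\sqrt3$ with probability $1/6$ each and to $0$ otherwise. Put*
$$f(\Sigma)=\min_{\theta\in\mathbb R}\tfrac1{2m}\|y-\mathcal A(\Sigma)-\theta\mathbf 1\|_2^2 .$$
*Let $d,s$ be as in Theorem 3, let $0<\delta<1$, and let $m\ge C\delta^{-2}sL$. With probability at least $1-e^{-\sqrt{sL}}$,*
$$(1-\delta)\|\Delta\|_F^2\le f(\Sigma+\Delta)-f(\Sigma)-\langle\nabla f(\Sigma),\Delta\rangle\le(1+\delta)\|\Delta\|_F^2$$
*for all $y$, all $\Sigma$ and all symmetric $s$-sparse $\Delta$.*

This three-point law has the same mean curvature $Q$ as the Gaussian law, yet its threshold is smaller by a factor of order $L$. The gap grows with the order of the measurements.

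**Theorem 6 (All Orders).** *Fix $q\ge2$. Suppose Assumption 2 holds, $d\ge d_0$ and $2\le s\le\binom dq$.*

*(i) For bounded entries and $m\ge sL_q$, we have $\delta_s^{(q)}\le C\sqrt{sL_q/m}$ with probability at least $1-\exp(-(sL_q)^{1/q})$. If $m\le c\,sL_q$, then $\delta_s^{(q)}>1/2$.*

*(ii) For Gaussian entries and $m\ge sL_q$,*
$$\mathbb E\,\delta_s^{(q)}\le C\big(\sqrt{sL_q/m}+sL_q^{\,q}/m\big).$$
*If $m\le c\,sL_q^{\,q}$, then $\delta_s^{(q)}>1/2$ with probability at least $0.9$.*

Thus the Walsh characters of any fixed degree have the RIP at the optimal sample size, although the full Walsh system does not [7].

### C. Boundedness and Independence

**Proposition 7.** *Let the entries be i.i.d. and unbounded, with mean zero, variance one and a finite fourth moment. Let $s=\lfloor\sqrt d\rfloor$ and fix any $K$. If $m\le KsL$, then $\mathbb P(\delta_s>1/2)\to1$ as $d\to\infty$.*

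The class of designs in [2] also allows dependent coordinates. In that class, bounded entries do not remove the second logarithm, and even RSC can fail.

**Proposition 8.** *Let $N$ be a power of $4$, $d=2N$ and $s=2\sqrt N$. There is a random vector $a\in\{\pm1\}^d$ with four-wise independent uniform coordinates and sub-Gaussian variance proxy $2$ for which the following holds. If $m\le c\,sL^2$, then with probability $1-o(1)$ some nonzero symmetric $s$-sparse matrix with zero diagonal lies in the kernel of $\mathcal A$.*

## IV. Conclusion and Discussion

We have determined how far the measurement count behind the curvature conditions of [2] can be reduced for bounded and generalized Gaussian designs. Its squared logarithm is necessary and sufficient for Gaussian sensing vectors. Independent bounded entries remove one logarithm, and no further reduction in order is possible. These results concern the sensing operator and do not rely on the estimation rates stated in [2]. We have not determined the optimal dependence on $q$, or proved matching lower bounds as the distortion tends to zero.

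## Appendix A. Norms of Submatrices

Let $A^{(1)},\dots,A^{(q)}$ be independent $m\times d$ matrices with i.i.d. mean-zero entries from one law. Assume that every convex 1-Lipschitz function $G$ of the entries satisfies
$$\mathbb P(|G-\mathbb EG|>x)\le2e^{-c_0x^2}.\tag{2}$$
For bounded entries this is Talagrand's inequality. For the densities in Assumption 2, the logarithmic Sobolev inequality gives (2) for all Lipschitz functions. Hence it also holds after clipping the entries to $[-T,T]$, with $c_0$ independent of $T$. See [16] for both facts. Constants in this appendix depend only on $q$ and $c_0$.

Consider the $m\times d^q$ matrix with rows $\phi_i=a_i^{(1)}\otimes\cdots\otimes a_i^{(q)}$ and columns indexed by $\omega\in[d]^q$. Let $\Gamma_q(r,s)$ be the largest operator norm of a submatrix with at most $r$ rows and $s$ columns. Put
$$h_q(s)=s\log(ed^q/s),\qquad \mu=\sup_{\|w\|_2=1}\Big\|\sum_iw_i\phi_{i\omega}\Big\|_{L^u},\qquad u=2L_q .$$
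With $h_q(0)=0$, the function $h_q$ is increasing and concave on $[0,d^q]$.

**Lemma 9.** *Suppose also that the entries are bounded by $T\ge1$. Let $1\le r\le m$, $1\le s\le d^q$, $p\ge2$ and $\psi=r\log^q(em/r)+p^q$. For $q\ge1$,*
$$\|\Gamma_q(r,s)\|_{L^p}^2\lesssim T^{2q-2}h_q(s)+\psi.\tag{3}$$
*For $q\ge2$ and every integer $1\le D\le d^{q-1}$,*
$$\begin{aligned}\|\Gamma_q(r,s)\|_{L^p}^2\lesssim{}& s\mu^2+\psi+T^{2q-2}s\log(ed^{q-1}/D)\,\mathbf 1\{D<d^{q-1}\}\\&+T^{2q-4}h_{q-1}(D)\big(\log^2(em)+p\big).\end{aligned}\tag{4}$$
*When $q=2$ and $D=d$, the bound (4) does not involve $T$ and holds without boundedness.*

*Proof.* For $q=1$, a fixed $r\times s$ submatrix has norm at most $C(\sqrt r+\sqrt s+\sqrt x)$ with probability at least $1-2e^{-x}$. A union bound gives (3), without using boundedness.

Now let $q\ge2$ and assume (3) at order $q-1$. We prove both bounds together by also allowing $D=0$.

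*Step 1: A simultaneous form of the induction hypothesis.* Put $g(n)=T^{2q-4}h_{q-1}(n)$. Let $\phi_i^{-k}$ and $\Gamma^{-k}$ denote the rows and submatrix norms with the $k$th factor omitted. Define
$$Z_k=\max_{1\le r'\le m,\ 1\le n\le d^{q-1}}\frac{\Gamma^{-k}(r',n)}{\big(g(n)+r'\log^{q-1}(em/r')+p^{q-1}\big)^{1/2}}.$$
Apply the induction hypothesis with exponent $p'=2p+2\log(r'n)$. Since $(p')^{q-1}\lesssim p^{q-1}+r'+n$, each ratio, divided by a suitable constant, is a variable $Y$ with $\mathbb EY^{p'}\le1$. Hence $\mathbb E[Y^{2p}\mathbf 1\{Y>e\}]\le(r'n)^{-2}$. Summing over $r'$ and $n$ gives
$$\|Z_k\|_{L^{2p}}\lesssim1.\tag{5}$$

*Step 2: Dyadic blocks.* Let $t$ range over the integers $t\ge0$ with $2^{t+1}\le\max\{r,2\}$. Given $z\in\mathbb R^m$, sort its entries decreasingly and let $I_t$ contain the indices of ranks $2^t,\dots,2^{t+1}-1$. Each entry of the next block is at most the average over $I_t$. The squares of the $r$ largest positive parts therefore sum to at most
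$$3\sum_t\Big(2^{-t/2}\sum_{i\in I_t}z_i\Big)^2 .$$

Apply this to $z_i=\pm\langle\phi_i,X\rangle$. Let $\mathcal N$ be a $1/2$-net of the unit sphere in the coordinates $t$, with $|\mathcal N|\le(em)^3$. Then
$$\Gamma_q(r,s)\le5\max_{v\in\mathcal N}\ \max_{(I_t)}\ \sup_X\ \sum_t\sum_{i\in I_t}w_i\langle\phi_i,X\rangle.\tag{6}$$
Here the $I_t$ are disjoint sets of size $2^t$, and $X$ ranges over $s$-sparse tensors of unit Euclidean norm. The weights are $w_i=v_t2^{-t/2}$ for $i\in I_t$, so $\|w\|_2=1$.

*Step 3: Crowded slices.* Put
$$\ell_t=\log(e^qm/2^t),\qquad b_t=2^t\ell_t^{\,q-1}+p^{q-1}.$$
Let $D_t$ be the larger of $D$ and the greatest integer $n\in[0,d^{q-1}]$ with $g(n)\le b_t$. Both $b_t$ and $D_t$ are nondecreasing in $t$, and $g(D_t)\le b_t+g(D)$.

The slice $(k,j)$ is the set $\{\omega:\omega_k=j\}$. Let $n_{kj}$ count the nonzero entries of $X$ in it. Assign each nonzero entry $\omega$ to a slice containing it with the largest count, and call that count $n(\omega)$. Let $X^t$ retain the entries with $n(\omega)\le D_t$. Every slice of $X^t$ then has at most $D_t$ nonzero entries. This construction does not depend on the random matrices.

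Let $X_{kj}$ be the tensor of order $q-1$ formed by the entries assigned to $(k,j)$. Let $J_{kj}$ be the union of the blocks $I_t$ with $D_t<n_{kj}$. Then
$$\sum_t\sum_{i\in I_t}w_i\langle\phi_i,X-X^t\rangle=\sum_{k,j}\sum_{i\in J_{kj}}w_ia_{ij}^{(k)}\langle\phi_i^{-k},X_{kj}\rangle.\tag{7}$$

If $I_t$ is the last block in $J_{kj}$, then $|J_{kj}|<2^{t+1}$ and $b_t<g(n_{kj})$. The $(k,j)$ term is therefore at most
$$T\|X_{kj}\|_2\,\Gamma^{-k}(|J_{kj}|,n_{kj})\lesssim T\|X_{kj}\|_2\,Z_k\sqrt{g(n_{kj})}.$$
Only slices with $n_{kj}>D$ contribute. Since $\sum_{k,j}\|X_{kj}\|_2^2=1$, Cauchy–Schwarz bounds (7) by
$$CT^{q-1}\Big(\sum_{n_{kj}>D}h_{q-1}(n_{kj})\Big)^{1/2}\max_kZ_k.\tag{8}$$
By concavity, the sum in (8) is at most $qd\,h_{q-1}(s/d)=q\,h_q(s)$. For $D\ge1$ it is also at most $qs\log(ed^{q-1}/D)$. It is empty when $D=d^{q-1}$.

*Step 4: The mean of the remaining part.* For fixed $v$ and $(I_t)$, let
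$$F=\sup_X\sum_t\sum_{i\in I_t}w_i\langle\phi_i,X^t\rangle,\qquad Y_\omega=\max_{t_0}\Big|\sum_{t\ge t_0}\sum_{i\in I_t}w_i\phi_{i\omega}\Big|.$$
Each entry of $X$ appears in $X^t$ for a final segment of the levels $t$. Thus $F$ is at most the Euclidean norm of the $s$ largest $Y_\omega$. Doob's maximal inequality gives $\|Y_\omega\|_{L^u}\le2\mu$. By Hölder's inequality,
$$\mathbb EF\le s^{1/2-1/u}\Big(\sum_\omega\mathbb EY_\omega^u\Big)^{1/u}\lesssim\sqrt s\,\mu.\tag{9}$$

*Step 5: Deviations, uniformly over the blocks.* Reveal the rows in $I_0$, then those in $I_1$, and so on. Within each block, reveal the factors in the order $k=1,\dots,q$. Write $F-\mathbb EF=\sum_{t,k}\xi_{tk}$ for the resulting martingale decomposition.

The unrevealed rows are i.i.d. and are integrated out. Consequently, $\xi_{tk}$ is the same random variable for all choices of the later blocks. It is indexed by $v,I_0,\dots,I_t$ alone, and the number of these indices is at most
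$$(em)^3\prod_{t'\le t}\binom m{2^{t'}}\le\exp(C2^t\ell_t).\tag{10}$$

As a function of $(a_i^{(k)})_{i\in I_t}$, the variable $F$ is a supremum of affine functions. Write $X^t[k,j]$ for the slices of $X^t$. The gradient of each affine function has squared norm
$$v_t^22^{-t}\sum_j\sum_{i\in I_t}\langle\phi_i^{-k},X^t[k,j]\rangle^2\le v_t^22^{-t}M_{tk}^2,$$
where $M_{tk}$ is the largest norm of a submatrix of $(\phi_i^{-k})_{i\in I_t}$ with at most $D_t$ columns. This quantity does not involve the $k$th factor.

After averaging over the unrevealed variables, the function is still convex, with Lipschitz constant at most
$$\Lambda_{tk}=|v_t|2^{-t/2}\,\mathbb E[M_{tk}\mid A^{(1)},\dots,A^{(k-1)}].$$
This constant is known before step $(t,k)$. Applying (2) conditionally gives
$$\mathbb P(|\xi_{tk}|>x\Lambda_{tk})\le2e^{-c_0x^2}.$$

Put $x_t=2^t\ell_t+p$. Let $W$ be the maximum of $|\xi_{tk}|/(\Lambda_{tk}\sqrt{x_t})$ over all $t,k$ and all indices, with $0/0=0$. By (10), $\mathbb P(W>x)\le Ce^{-cpx^2}$ for $x\ge C$. Hence $\|W\|_{L^{2p}}\lesssim1$.

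Let $Z_k'=\mathbb E[Z_k\mid A^{(1)},\dots,A^{(k-1)}]$, which also satisfies (5). Since $M_{tk}\le\Gamma^{-k}(2^t,D_t)$,
$$\Lambda_{tk}\lesssim|v_t|2^{-t/2}\sqrt{b_t+g(D)}\;Z_k'.$$
Therefore, simultaneously for all $v$ and $(I_t)$,
$$F-\mathbb EF\lesssim W\Big(\sum_kZ_k'\Big)\Big(\sum_t2^{-t}x_t\,(b_t+g(D))\Big)^{1/2}.\tag{11}$$

It remains to evaluate the last sum. We have $\sum_t2^{-t}x_t\lesssim\log^2(em)+p$, and
$$2^{-t}x_tb_t=2^t\ell_t^{\,q}+p\ell_t^{\,q-1}+p^{q-1}\ell_t+2^{-t}p^q .$$
If $p\le2^{t/q}\ell_t$, each term is at most $2^t\ell_t^{\,q}$. Otherwise each of the last three is at most $2^{-t/q}p^q$. Hence $\sum_t2^{-t}x_tb_t\lesssim\psi$.

Insert (8), (9) and (11) into (6) and take $L^p$ norms, using (5) and Cauchy–Schwarz. This proves (4). For $q=2$ and $D=d$, the part (7) vanishes and boundedness has not been used.

Finally, conditioning on $q-1$ factors and applying (2) to the remaining one gives $\mu\lesssim T^{q-1}\sqrt u$. Taking $D=0$ now proves (3). ∎

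For $\alpha<\infty$, with or without clipping, we also have
$$\mu^2\lesssim L_q^{\max\{1,\,2q/\alpha\}}.\tag{12}$$
To see this, put $\beta=\max\{1/2,q/\alpha\}$ and round $u$ up to an even integer. The variables $\phi_{i\omega}$ are symmetric, with $L^k$ norms at most $Ck^\beta$. Their even moments up to order $u$ are thus bounded by those of $Cu^{\beta-1/2}$ times a standard Gaussian. Expanding the $u$th power of the sum gives $\mu\lesssim u^\beta$.

## Appendix B. Proofs of the Upper Bounds

The next lemma is the truncation argument of [13], [14].

**Lemma 10.** *Let a matrix have $m$ i.i.d. rows $\varphi_i\in\mathbb R^N$, with $\mathbb E\langle\varphi_i,x\rangle^2=1$ and $\mathbb E\langle\varphi_i,x\rangle^4\lesssim1$ for all unit vectors $x$. Suppose $s\log(eN/s)\lesssim h$ and $1\le p\le h\le m$. Let $\delta$ be the isometry constant of order $s$ after division by $\sqrt m$. Let $\Gamma$ be the largest norm of an unnormalized $\lfloor h\rfloor\times s$ submatrix. Then*
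$$\|\delta\|_{L^p}\lesssim\sqrt{h/m}+\|\Gamma\|_{L^{4p}}^2/m .$$

*Proof.* The union $\mathcal M$ of $1/4$-nets over all supports has at most $e^{Ch}$ points. Writing $z_i=\langle\varphi_i,x\rangle$, we have
$$\delta\le2\max_{x\in\mathcal M}\Big|\frac1m\sum_iz_i^2-1\Big|.$$

Put $B=\sqrt{m/h}$. Replacing $z_i^2$ by $\min\{z_i^2,B\}$ changes its mean by at most $C/B$. By Bernstein's inequality and a union bound, the maximal deviation of the truncated averages has $L^p$ norm at most $C(\sqrt{h/m}+Bh/m)\lesssim\sqrt{h/m}$.

The number $n_x$ of indices with $z_i^2>B$ is binomial with mean at most $Cm/B^2=Ch$. Hence $\|\max_xn_x\|_{L^{2p}}\lesssim h$. These indices contribute at most $(1+n_x/\lfloor h\rfloor)\Gamma^2$ to the sum. Cauchy–Schwarz completes the proof. ∎

We use two standard facts.

- *Decoupling* [17, Theorem 3.1.1]. The $L^p$ norm of a Banach-space-valued multilinear form of degree $q$ in distinct independent variables is at most $C_q$ times that of its decoupled version. Thus $\|\Gamma_q(r,s)\|_{L^p}$ controls the corresponding submatrix norm of $\Phi^{(q)}$.
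- *Hypercontractivity* [18, Chapters 9–10]. For multilinear polynomials of fixed degree in independent, centered, unit-variance variables with bounded fourth moments, the $L^4$ and $L^2$ norms are comparable.

Below, $h=sL_q$, $r=\lfloor h\rfloor$ and $\ell=\log(em/h)$. We repeatedly use
$$h\ell^q\lesssim\sqrt{hm},\qquad \log(emd)\lesssim\ell+\log d .$$

### Upper bounds in Theorem 6

For bounded entries, apply Lemma 10 with $p=h^{1/q}$ and (3) with exponent $4p$. This gives $\|\delta_s^{(q)}\|_{L^p}\lesssim\sqrt{h/m}$. Markov's inequality gives the stated probability.

For Gaussian entries, clip the decoupled factors at $T=C\sqrt{\log(emd)}$. For large $C$, the Frobenius norm of the resulting change has $L^4$ norm at most one.

If $s\le d^{q-1/2}$, then $L_q\asymp\log d$ and we use (3). Otherwise we use (4) with $D=d^{q-1}$, together with (12) and $d^{q-1}\log^q(emd)\lesssim h\ell^q$. In both cases,
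$$\|\Gamma_q(r,s)\|_{L^4}^2\lesssim sL_q^{\,q}+h\ell^q .$$
Lemma 10 with $p=1$ finishes the proof. ∎

### Proof of Theorem 3(i) and Corollary 5

Consider the orthonormal system
$$1,\qquad (a_j^2-1)/\sqrt{\kappa-1},\qquad a_ja_k\quad(j<k),$$
where $a_j$ now denotes a coordinate of $a$. The middle family is omitted if $\kappa=1$. Every $a^\top\Delta a-\theta$ with $s$-sparse $\Delta$ uses at most $s+1$ of these functions. The fourth-moment hypothesis of Lemma 10 holds for each family, and hence for their union. It suffices to bound the submatrix norms of the three families separately.

The constant column contributes $\sqrt r$. For bounded entries, apply (3) with $q=1$ to the second family and with $q=2$ to the third. Lemma 10 with $p=\sqrt h$ gives both claims of Theorem 3(i).

The resulting isometry holds for every $\theta$. Minimizing its empirical and population sides over $\theta$ proves Corollary 5, because $\operatorname{Var}(a^\top\Delta a)=2\|\Delta\|_F^2$ when $\kappa=3$.

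Now let $\alpha<\infty$, and let $\zeta,\zeta'$ be independent entries. The tail of $|\zeta|$ is log-concave, so
$$\mathbb P(\zeta^2>x)\le\mathbb P(|\zeta|>\sqrt x/2)^2\le\mathbb P(4|\zeta\zeta'|>x).$$
By symmetrization and the contraction principle, the second family is controlled in $L^4$ by the columns $\omega=(j,j)$ of the decoupled matrix. It is therefore enough to prove
$$\|\Gamma_2(r,s)\|_{L^4}^2\lesssim m_\alpha+h\ell^2.\tag{13}$$

Put $\gamma=\max\{1,4/\alpha\}$. If $s>d^{3/2}$, then (13) follows from (12) and (4) with $D=d$, since $d\log^2(em)\lesssim h\ell^2$.

Suppose $s\le d^{3/2}$, so that $L\asymp\log d$. Clip the entries at $T=C\log^{1/\alpha}(em/L)$. Then
$$T^2\lesssim\ell+(\log s)^{2/\alpha}.$$
To bound the effect of clipping on column $(j,k)$, set
$$V_i=\big(|a_{ij}^{(1)}|^\alpha+|a_{ik}^{(2)}|^\alpha\big)\,\mathbf 1\big\{\max(|a_{ij}^{(1)}|,|a_{ik}^{(2)}|)>T\big\}.$$
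For small $c$ and large $C$, we have $\mathbb Ee^{cV_i}\le1+L/m$, and so $\mathbb E\exp(c\sum_iV_i)\le e^L$. The maximum of $\sum_iV_i$ over the $d^2$ columns thus has $L^4$ norm $O(L)$.

Each $V_i$ is zero or at least one. The squared change in the column is therefore at most $\sum_iV_i^{4/\alpha}\le(\sum_iV_i)^\gamma$. Summing over $s$ columns shows that clipping contributes $O(sL^\gamma)$ to (13).

For the clipped matrix there are two cases.

*Case $s\le\sqrt d$.* Here $L\asymp\log(d/s)$, and (3) gives the bound $C(T^2h+h\ell^2)\lesssim m_\alpha+h\ell^2$.

*Case $\sqrt d<s\le d^{3/2}$.* Use (4) with $D=\lceil\min\{s,d\}/\log^2d\rceil$. Then
$$\log(ed/D)\lesssim\log_+(d/s)+\log\log d\lesssim L .$$
Because $2/\alpha<\gamma$, we have $(\log s)^{2/\alpha}\log\log d\lesssim L^\gamma$. It follows that
$$T^2s\log(ed/D)\lesssim m_\alpha+h\ell,\qquad h_1(D)\log^2(em)\lesssim h\ell^2 .$$
Together with (12), these bounds prove (13). ∎

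## Appendix C. Proofs of the Lower Bounds

Restricting Definition 1 to matrices with zero diagonal gives $\delta_s\ge\delta_{s'}^{(2)}$, where $s'=\min\{\lfloor s/2\rfloor,\binom d2\}$.

For $\alpha<\infty$ we use the following order-statistic bound. Among $n$ independent entries, the $k$th largest modulus is at least $c\log^{1/\alpha}(n/k)$ with probability $1-o(1)$ as $n\to\infty$, uniformly in $k\le n/8$. Indeed, the level exceeded with probability $2\sqrt{k/n}$ has this order. The number of exceedances is binomial with mean $2\sqrt{kn}\ge\max\{4k,2\sqrt n\}$.

### Proof of Theorem 3(ii) and the lower bounds in Theorem 6

*Dimension.* Any $m\times N$ matrix whose isometry constant of order $s\ge2$ is at most $1/2$ satisfies $m\gtrsim s\log(eN/s)$ [1, Chapter 10]. Thus $m\ge c_1sL_q$ is necessary for every design. We assume this from now on.

*One measurement.* This is the usual single-row obstruction for heavy-tailed matrices; compare [3]. Let $k\le d/8$ be maximal with $\binom kq\le s$. Then $\binom kq\asymp s$ and $\log(d/k)\asymp L_q$.

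Take the $k$ largest coordinates of $a_1$ in modulus. Let $x$ be the unit vector supported on their $q$-subsets, with equal magnitudes and with the signs of the first row of $\Phi^{(q)}$. With probability $1-o(1)$,
$$1+\delta_s^{(q)}\ge\frac1m(\Phi^{(q)}x)_1^2\gtrsim\frac{sL_q^{2q/\alpha}}m .$$
These two arguments prove the lower bounds in Theorem 6 and account for the first term of (1).

*Several measurements.* The second term of (1) is $O(sL)$ if $\alpha=\infty$ or if $d/s$ is bounded. We may therefore assume that $\alpha<\infty$ and that $d/s$ exceeds a large constant.

Choose $b,\pi>0$ such that an entry $\zeta$ satisfies $\mathbb P(\zeta\ge b)\ge\pi$ and $\mathbb P(\zeta\le-b)\ge\pi$. Put $r=\lfloor c_2\log(d/s)\rfloor$, with $c_2$ so small that
$$\pi^r\ge\sqrt{s/d},\qquad r\le m/(8s).$$
Let $I$ index the $r$ largest values of $|a_{i1}|$, and let $M$ be the smallest of them.

Call $k\ge2$ good if $\operatorname{sgn}(a_{i1})a_{ik}\ge b$ for all $i\in I$. Given the first column, these events are independent and each has probability at least $\sqrt{s/d}$. With probability $1-o(1)$, there are at least $n=\lfloor s/2\rfloor$ good indices.

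Set $\Delta_{1k}=\Delta_{k1}=1$ for $n$ good indices, and set all other entries to zero. Then $Q(\Delta)=4n$, while $|a_i^\top\Delta a_i|\ge2nbM$ for $i\in I$. Hence
$$1+\delta_s\ge\frac{rnb^2M^2}{m}\gtrsim\frac{s\log(d/s)\,M^2}{m}.\tag{14}$$
The order-statistic bound gives $M\gtrsim\log^{1/\alpha}(m/r)\ge(\log s)^{1/\alpha}$ with probability $1-o(1)$. This accounts for the second term of (1). ∎

### Proof of Proposition 7

We may again assume $m\ge c_1sL$. The derivation of (14) needs only a nondegenerate mean-zero law. For $s=\lfloor\sqrt d\rfloor$ we have $r/m\to0$. Since the law is unbounded, $M\to\infty$ in probability. Now (14) gives $1+\delta_s\gtrsim M^2/K$, which proves the claim. ∎

### Proof of Proposition 8

Let $g$ be a uniform row of the $N\times N$ Walsh–Hadamard sign matrix. Let $b\in\{\pm1\}^N$ and $\varepsilon\in\{\pm1\}$ be uniform, with all three independent. Put
$$a=(b,\ \varepsilon\,b\odot g),$$
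where $\odot$ is the entrywise product.

Given $g$ and $\varepsilon$, the variable $\langle a,x\rangle$ is a Rademacher sum with variance at most $2\|x\|_2^2$. This proves the sub-Gaussian bound. A product of one to four distinct coordinates either retains a factor $b_j$, or equals $\varepsilon g_j$, or equals $g_jg_k$ with $j\ne k$. Its mean is zero in each case, which gives four-wise independence.

For $v\in\mathbb R^N$, let $\Delta_{j,N+j}=\Delta_{N+j,j}=v_j$, with all other entries zero. Then $a^\top\Delta a=2\varepsilon\langle g,v\rangle$.

The main theorem of [7], at sparsity $\sqrt N$, states the following. If the Hadamard rows are retained independently with expected number $c'\sqrt N\log^2N$, for a small absolute constant $c'$, then with probability $1-o(1)$ they annihilate a nonzero $\sqrt N$-sparse vector. When $m$ is at most half this expected number, our sampled rows can be coupled to lie among the retained rows with probability $1-o(1)$. The corresponding $\Delta$ is $s$-sparse and satisfies $\mathcal A(\Delta)=0$. ∎
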